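# Separable quadratic problems with few quadratic constraints: almost linear time and a tight exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonconvex quadratic problems over a ball in $\mathbb R^n$. Up to a common low-rank part, each Hessian is a combination of $d$ given diagonal matrices plus a nonnegative multiple of the identity. Suppose that $d$, the rank and the number of constraints are fixed. For every $\delta>0$ we compute an $\varepsilon$-feasible, $\varepsilon$-optimal point in time $n^{\max\{1,\lfloor d/2\rfloor\}+\delta}$, times a polynomial in $\log(n/\varepsilon)$ and the bit length of the coefficients. Thus bounded separable problems with two quadratic constraints and any fixed number of linear ones can be solved globally in almost linear time, even when their convex relaxation has a gap. Under the Strong Exponential Time Hypothesis the exponent is optimal if the rank and the number of constraints may grow like $(\log\log n)^2$, a range that the algorithm still covers. For two separable constraints we also prove, under a definiteness assumption, that restoring one of the relaxed equalities closes the gap.

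*Keywords:* Quadratic problems; Trust region; Convex relaxations; Complexity

## 1. Introduction

This paper deals with quadratic problems whose Hessians are simultaneously diagonalizable. The basic case has two constraints. After diagonalization it reads

$$
\min\ q_0(y)\quad\text{s.t.}\quad q_1(y)\le0,\quad q_2(y)\le0,\qquad q_i(y)=\sum_{j=1}^n(\alpha_{ij}y_j^2+2\beta_{ij}y_j)+\gamma_i. \tag{1}
$$

Let $q_i(y,z)$ be the affine function obtained by writing $z_j$ for $y_j^2$. Ben-Tal and den Hertog [4] and Locatelli [15] study the convex relaxation

$$
\min\ q_0(y,z)\quad\text{s.t.}\quad q_1(y,z)\le0,\quad q_2(y,z)\le0,\quad y_j^2\le z_j,\quad j=1,\dots,n. \tag{2}
$$

They give conditions under which it is exact, and [15] also treats a trust region with linear constraints. Further exactness conditions can be found in [1,8,20]. Such conditions are needed, because (2) can have a gap. The question we address is how hard these problems are when the conditions fail.

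Problems with a fixed number of quadratic constraints can be solved to high accuracy in polynomial time [3,5,13], but the exponents are large. For two constraints, the method of [18] takes $O(n^6)$ operations. Nearly linear running times are known for one constraint (see, e.g., [14]). We know of no comparable result for (1).

We work with the more general problem

$$
f^*=\min\{q_0(y):\ q_i(y)\le0,\ i=1,\dots,m,\ \|y\|\le R\}, \tag{3}
$$

where

$$
q_i(y)=e_i\|y\|^2+\sum_{l=1}^d c_{il}\,y^TA_ly+\pi_i(U^Ty),\qquad e_i\ge0.
$$

Here $A_1,\dots,A_d$ are diagonal, $U$ is an $n\times p$ matrix, and each $\pi_i$ is a polynomial of degree at most two. No convexity or constraint qualification is assumed. By adding zero columns to $U$ we take $p\ge\max\{2,m\}$.

All input numbers are rationals with at most $L$ bits, where $L\ge p+\log_2n$, and we set $\varepsilon=2^{-L}$. To *solve* (3) means either to state correctly that it is infeasible, or to return $y$ with

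$$
q_0(y)\le f^*+\varepsilon,\qquad q_i(y)\le\varepsilon\quad(i\ge1),\qquad \|y\|^2\le R^2+\varepsilon.
$$

Our main result determines the exponent of $n$ in the complexity of this task.

- For fixed $d$ and $\delta>0$, problem (3) can be solved in time $n^{\max\{1,\lfloor d/2\rfloor\}+\delta}L^{p^{O(1)}}$ (Theorem 3.1).
- The last factor is $n^{o(1)}$ when $p=O((\log\log n)^2)$ and $L=O(\log n)$. In that range the exponent cannot be lowered, unless the Strong Exponential Time Hypothesis (SETH) fails (Theorem 4.1).

We also prove a structural result for (1). If some nonnegative combination of the three Hessians is positive definite, the whole gap of (2) is due to a single variable, which (2) itself identifies (Theorem 2.1).

The paper is organized as follows. Section 2 treats problem (1). Section 3 presents the algorithm, and Section 4 the lower bound.

The almost linear case $d\le3$ includes: (i) problem (1), with any fixed number of additional linear constraints, whenever a bound $R$ on an optimal solution is known; (ii) a trust region with two further separable quadratic constraints; (iii) the same problems with Hessians that are diagonal plus fixed rank, as in limited-memory quasi-Newton models. The cost of a preliminary diagonalization is not counted. The constants and the powers of $L$ are large, and we make no claim of practical efficiency.

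## 2. The case of two quadratic constraints

**Assumption 2.1.** Problem (1) is feasible, and there is $\mu\in\mathbb R^3_+$ with $\sum_{i=0}^2\mu_i\alpha_{ij}>0$ for every $j$.

Under this assumption (1) attains its optimal value $f^*$. The optimal set of (2) is nonempty and compact, so it contains an extreme point of the feasible set. Let $(2)_j$ denote problem (2) with the equality $z_j=y_j^2$ restored. Once $y_j$ is fixed, $(2)_j$ is convex.

Yuan [23] showed that, for two trust regions, the Hessian of a suitable Lagrangian has at most one negative eigenvalue at a global minimizer. Topological certificates for three quadrics are given in [6], and branching rules for two trust regions are tested in [2]. In the separable case one coordinate accounts for the nonconvexity of the entire problem.

**Theorem 2.1.** *Under Assumption 2.1 there is an index $j$ such that $(2)_j$ has optimal value $f^*$. If (2) has a gap, then every optimal extreme point $(\bar y,\bar z)$ of (2) has exactly one index with $\bar z_j>\bar y_j^2$, and this is the required index.*

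**Proof.** Squares of vectors are taken componentwise. Fix $\gamma<f^*$. The function $\max\{q_0-\gamma,q_1,q_2\}$ is coercive and positive, so it has a minimum $\nu>0$. Translate a minimizer to the origin, and replace the three functions by $q_0-\gamma-\nu$, $q_1-\nu$ and $q_2-\nu$. Now $\max_iq_i\ge0$ everywhere and $q_i(0)\le0$.

Call $(y,z)$ *bad* if $z\ge y^2$ and all $q_i(y,z)<0$. We will find $j$ such that no bad point has $z_j=y_j^2$. This implies that the value of the original $(2)_j$ is at least $\gamma$.

We may assume $q_i(0)=0$ for all $i$. Indeed, if $q_i(0)=-s_i^2<0$, add to $q_i$ the term $(t_i+s_i)^2$ in a new variable $t_i$. A bad point extends to a bad point with $t_i=-s_i$ whose new relaxed inequalities are tight. In particular, if the index found below belongs to a new variable, the original system has no bad point at all.

Write $(q_0,q_1,q_2)(y)=a(y)+By^2$, with $a$ and $B$ linear, and let $\mathcal N$ be the open negative orthant of $\mathbb R^3$. Evaluating at $y/s$ and multiplying by $s^2$ gives

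$$
By^2+s\,a(y)\notin\mathcal N\qquad\text{for all }y\text{ and all }s\in\mathbb R. \tag{4}
$$

The case $s=0$ follows because $\mathcal N$ is open. Dividing by $s$ and letting $s\to+\infty$ shows that the range of $a$ misses $\mathcal N$. Hence it lies in a plane $\Pi=\lambda^\perp$ with $\lambda\ge0$, $\lambda\ne0$. Put $D=B^T\lambda$. Every bad point satisfies $D^Tz<0$.

Suppose first that $a$ has rank at most one and that $(y,z)$ is bad. Choose $t$ with $t^2=z$. If $a=0$, then $Bt^2\in\mathcal N$, contrary to (4). Otherwise perturb $t$ so that $a(t)\ne0$ while $Bt^2+a(y)$ stays in $\mathcal N$. Since $a(y)$ is a multiple of $a(t)$, this also contradicts (4). So there are no bad points, and any $j$ works.

Suppose now that $a$ maps onto $\Pi$. When $D^Tz<0$, the set

$$
T(z)=\{w\in\Pi:\ Bz+w\in\mathcal N\}
$$

is convex. It is nonempty, since $Bz+\Pi$ contains a negative multiple of $(1,1,1)$.

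Let $C=\{t:D^Tt^2<0\}$. We claim that $a(t)\ne0$ on $C$. If $a(t)=0$, take $w=a(h)\in T(t^2)$. For small $\theta\ne0$, the point $t+\theta h$ violates (4) with $s=1/\theta$.

By (4), the set $T(t^2)$ therefore lies strictly on one side of the line $\mathbb Ra(t)$ in $\Pi$. Fix a determinant on $\Pi$ and define

$$
\sigma(t)=\operatorname{sign}\det(a(t),w),\qquad t\in C,\quad w\in T(t^2).
$$

This sign is nonzero and independent of $w$. It is odd in $t$. It is also locally constant, because a given $w$ remains in $T(t^2)$ under small changes of $t$.

If $D$ had two negative entries, the unit circle in those two coordinates would connect $t$ to $-t$ inside $C$, which is impossible. If $D\ge0$, there are no bad points. So let $D_j$ be the only negative entry. The sets $C\cap\{t_j>0\}$ and $C\cap\{t_j<0\}$ are convex, and $\sigma$ is constant on each.

Let $(y,z)$ be bad with $z_j=y_j^2$. Then $y_j\ne0$ and $w=a(y)\in T(z)$. Since $y^2\le z$, the point $y$ is a convex combination of points $t$ with $t^2=z$ and $t_j=y_j$. For all of them $\det(a(t),w)$ has the same nonzero sign. Hence $\det(a(y),w)\ne0$, which is absurd.

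Thus, for each $\gamma<f^*$, some $(2)_j$ has value at least $\gamma$. There are finitely many indices, so one of them gives $f^*$.

Finally, if two inequalities $y_j^2\le z_j$ are strict at a feasible point, the four coordinates involved can be moved in two opposite directions without changing $q_1$ and $q_2$. So an extreme point has at most one strict inequality. If there is a gap, an optimal point of (2) is infeasible for the exact problem $(2)_j$, and its strict inequality must be the $j$-th. □

## 3. The case of $d$ diagonal forms

Fix $d\ge1$ and $\delta>0$, and put $b=\max\{1,\lfloor d/2\rfloor\}$. All constants in this section depend only on $d$ and $\delta$. Time is measured in bit operations on a random access machine.

**Theorem 3.1.** *There are a constant $c$ and a deterministic algorithm that solves (3) in time $O\big(n^{b+\delta}L^{p^c}\big)$.*

We first show that almost all coordinates can be taken to be rational functions of a few multipliers. Their denominators are affine in $d$ of the multipliers, and few denominators are negative. The relevant multipliers can therefore be covered by polytopes in $\mathbb R^d$, and the Upper Bound Theorem gives the exponent $\lfloor d/2\rfloor$. To avoid spending time $n$ on each part of this cover, we sum the rational functions hierarchically.

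The cover follows the sampling method of Clarkson [10], and the summation adapts the idea of the fast multipole method [12]. We use three known facts.

**(F1)** Given $h$ points in $\mathbb R^d$ and $t\ge2$, one can compute a subset of size $O(t\log t)$ that meets every open halfspace containing more than $h/t$ of the points. This takes $h\,t^{O(1)}$ operations, deterministically [9]. The subset is called a $(1/t)$-net.

**(F2)** A polytope in $\mathbb R^d$ defined by $s$ inequalities can be triangulated into $O(s^{\lfloor d/2\rfloor})$ simplices spanned by its vertices, in $s^{O(1)}$ operations [10,16].

**(F3)** Consider $s$ polynomial inequalities of degree at most $g\ge2$ in $v$ variables, with $\tau$-bit integer coefficients and with all solutions of norm at most $2^\tau$. In time $\tau^{O(1)}(sg)^{O(v)}$ one can decide whether a solution exists and, if so, compute a point within $2^{-\tau}$ of one [17].

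### 3.1. A parametrization by multipliers

After scaling, which multiplies $L$ by a constant, we may assume that $R=1$, that $A_l=\operatorname{Diag}(\alpha_{l1},\dots,\alpha_{ln})$ with $|\alpha_{lj}|\le1$, and that the rows $u_j^T$ of $U$ have norm at most one. Put

$$
\Phi(y)=(y^TA_1y,\dots,y^TA_dy,U^Ty)\in\mathbb R^{d+p}.
$$

By $O(L)$ bisection steps on the objective value, it suffices to treat systems

$$
G_i\big(\|y\|^2,\Phi(y)\big)\le0,\qquad i=0,\dots,m+1. \tag{5}
$$

Each $G_i$ has degree at most two and is nondecreasing in its first argument. The last inequality is $\|y\|^2-1\le0$. We must find a point that violates each inequality by at most $\varepsilon$, or establish that (5) has no solution.

Fix $\kappa=2^{-O(L)}$ so small that, for $\|y\|\le2$, an error $O(\kappa)$ in the arguments changes each $G_i$ by less than $\varepsilon/4$.

We first put the data in general position, by a modular perturbation as in [11]. Take a prime $P$ with $n<P\le2n$ and a number $\rho=2^{-O(L)}$ with $\rho P\le\kappa$. Replace $\alpha_{lj}$ by the nearest number $\rho a_{lj}$, where $a_{lj}$ is an integer congruent to $j^l$ modulo $P$. This changes $\Phi$ by $O(\kappa)$ on $\|y\|\le2$, and now $|\alpha_{lj}|\le2$. From here on, $\alpha$ and $\Phi$ denote the perturbed data. Define

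$$
D_j(\lambda)=1+\sum_{l=1}^d\lambda_l\alpha_{lj},\qquad \eta=\frac{\rho^d}{2^d(d+1)!},\qquad \Lambda=[-2/\kappa,2/\kappa]^d,\qquad k=2d+p.
$$

**Lemma 3.1.** *For every $y^*$ with $\|y^*\|\le1$ there are $y\in\mathbb R^n$, $\lambda\in\Lambda$ and $\omega\in[-1/\kappa,1/\kappa]^p$ such that*

1. *$\|y\|\le\|y^*\|$ and $\|\Phi(y)-\Phi(y^*)\|\le\kappa$;*
2. *$D_j(\lambda)y_j=-u_j^T\omega$ for all $j$;*
3. *$D_j(\lambda)<\eta$ for at most $k$ indices.*

**Proof.** Let $y$ be a global minimizer of the coercive function

$$
\|y\|^2+\kappa^{-2}\|\Phi(y)-\Phi(y^*)\|^2.
$$

Comparison with $y^*$ proves the first assertion. Define $(\lambda,2\omega)=2\kappa^{-2}(\Phi(y)-\Phi(y^*))$. These vectors satisfy the stated bounds, and stationarity is the second assertion.

The Hessian at $y$ equals $2\operatorname{Diag}(D_j(\lambda))$ plus a matrix of rank at most $d+p$. It is positive semidefinite, so at most $d+p$ of the $D_j(\lambda)$ are negative.

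It remains to show that at most $d$ indices have $|D_j(\lambda)|<\eta$. Suppose that $d+1$ do. The integer matrix with rows $(1,a_{1j},\dots,a_{dj})$ for these indices is a nonsingular Vandermonde matrix modulo $P$. Hence the matrix $V$ with rows $(1,\alpha_{1j},\dots,\alpha_{dj})$ satisfies $|\det V|\ge\rho^d$. The entries of $V(1,\lambda)$ are the $D_j(\lambda)$. Cramer's rule for the first coordinate of $(1,\lambda)$ gives

$$
1<(d+1)\,d!\,2^d\,\eta/\rho^d=1,
$$

a contradiction. □

### 3.2. Covering the multipliers

Call $\lambda\in\Lambda$ *admissible* if $D_j(\lambda)<\eta$ for at most $k$ indices.

**Lemma 3.2.** *There are integers $r\ge2$ and $h_0\ge r$, both of size $p^{O(1)}$, with the following property. Given $H\subseteq\{1,\dots,n\}$ with $|H|>h_0$, one can compute in time $|H|L^{O(1)}$ at most $r^{b+\delta}$ simplices $\sigma\subseteq\Lambda$ that cover all admissible points. Their vertices have $O(L)$ bits, and each set*

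$$
H_\sigma=\{j\in H:\ D_j<\eta\text{ at some vertex of }\sigma\}
$$

*has at most $|H|/r$ elements.*

**Proof.** The condition $D_j(\lambda)<\eta$ says that the point $(\alpha_{1j},\dots,\alpha_{dj})$ lies in an open halfspace determined by $\lambda$. Put $t=2(d+1)r$. Let $s=O(r\log r)$ be the size bound in (F1), and set $h_0=2r(k+1)s$.

Choose disjoint sets $N_0,\dots,N_k$ successively, with $N_i$ a $(1/t)$-net for $H\setminus(N_0\cup\dots\cup N_{i-1})$. Triangulate each polytope

$$
P_i=\{\lambda\in\Lambda:\ D_j(\lambda)\ge\eta\text{ for all }j\in N_i\}.
$$

An admissible point has at most $k$ exceptional indices. One of the $k+1$ disjoint nets contains none of them, so the point lies in the corresponding $P_i$.

At a vertex of $P_i$, at most $|H|/t$ indices outside $N_0\cup\dots\cup N_{i-1}$ have $D_j<\eta$. Therefore

$$
|H_\sigma|\le(d+1)|H|/t+ks\le|H|/r.
$$

By (F2) there are $O(k(r\log r)^b)$ simplices. This is at most $r^{b+\delta}$ when $r$ is a sufficiently large constant power of $k$. Each vertex solves $d$ linear equations with $O(L)$-bit coefficients. The time bound follows from $p\le L$. □

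We now build a tree. The root carries the list $\{1,\dots,n\}$. A node whose list $H$ has at most $h_0$ elements is a leaf. Any other node has one child for each simplex $\sigma$ of Lemma 3.2, and this child carries the list $H_\sigma$. We do not intersect a child's simplex with that of its parent, so all vertices keep $O(L)$ bits.

At depth $t$ there are at most $r^{(b+\delta)t}$ nodes, each with a list of size at most $n/r^t$. The depth is at most $\log_rn$. Since $b\ge1$,

$$
\text{the number of nodes and the sum of all list sizes are }O(n^{b+\delta}\log n). \tag{6}
$$

### 3.3. Summing the eliminated coordinates

Every index in $H\setminus H_\sigma$ satisfies $D_j\ge\eta$ throughout $\sigma$. The functions $1/D_j$ may have poles very close to $\sigma$, in different places. Nevertheless, one small subdivision serves all of them.

**Lemma 3.3.** *Each simplex $\sigma$ of the tree can be cut by $O(L)$ hyperplanes into $L^{O(1)}$ closed parts with the following property. If $D_j\ge\eta$ on $\sigma$, then on each part $1/D_j$ can be approximated, within any prescribed error $2^{-O(L)}$, by a polynomial of degree $O(L)$ computable in time $L^{O(1)}$. The hyperplanes do not depend on $j$.*

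**Proof.** Let $v_a$ be the vertices of $\sigma$ and $\theta_a$ its barycentric coordinates. If $\sigma$ has dimension less than $d$, extend the $\theta_a$ to affine functions on $\mathbb R^d$. On $\Lambda$ we have $D_j\le K:=1+4d/\kappa$. Choose $T=O(L)$ with $(d+1)K2^{-T}\le\eta$, and cut along $\theta_a=2^{-t}$ for all $a$ and $t=1,\dots,T$.

On a given part, each $\theta_a$ lies in $[0,2^{-T}]$ or in an interval $[2^{-t},2^{1-t}]$. Let $\bar\theta_a$ be the right endpoint of this interval, and put $\bar D=\sum_a\bar\theta_aD_j(v_a)$. All the numbers $D_j(v_a)$ are positive. So, on this part,

$$
D_j\le\bar D\le2D_j+(d+1)K2^{-T}\le3D_j.
$$

Thus $0\le1-D_j/\bar D\le2/3$, and

$$
\Big|\frac1{D_j}-\frac1{\bar D}\sum_{\nu=0}^{g-1}\Big(1-\frac{D_j}{\bar D}\Big)^{\nu}\Big|\le\frac{(2/3)^g}{\eta}.
$$

A degree $g=O(L)$ suffices. □

Put $\alpha_{0j}=1$. For an index set $S$ define the $p\times p$ matrix functions

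$$
M^S(\lambda)=\sum_{j\in S}\frac{u_ju_j^T}{D_j(\lambda)},\qquad M_l^S(\lambda)=\sum_{j\in S}\frac{\alpha_{lj}u_ju_j^T}{D_j(\lambda)^2},\qquad l=0,\dots,d.
$$

For each child $\sigma$ of a node with list $H$, and each part of $\sigma$, we compute and store polynomial approximations of these matrices for $S=H\setminus H_\sigma$. The coefficients of each term are rounded to $L^{O(1)}$ binary places before the terms are added. This keeps the bit lengths at $L^{O(1)}$ and allows any total error $2^{-O(L)}$. By (6), the whole computation takes time $n^{b+\delta}L^{O(1)}$.

### 3.4. Proof of Theorem 3.1

Consider a leaf with list $I$, reached through the simplices $\sigma_1,\dots,\sigma_t$. The index sets removed along this path partition $S=\{1,\dots,n\}\setminus I$.

Cut $\Lambda\cap\sigma_1\cap\dots\cap\sigma_t$ by all the hyperplanes that Lemma 3.3 assigns to these simplices. There are $O(L\log n)$ hyperplanes in fixed dimension, so the resulting closed cells can be listed in time $L^{O(1)}$. Each cell $E$ lies in one part of each $\sigma_a$. Adding $t$ stored approximations gives approximations of $M^S$ and $M_l^S$ on $E$, again in time $L^{O(1)}$.

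Call

$$
E\times[-1/\kappa,1/\kappa]^p\times[-1,1]^I
$$

a *piece*. A point $(\lambda,\omega,y_I)$ of a piece determines $y\in\mathbb R^n$ through

$$
y_j=-u_j^T\omega/D_j(\lambda),\qquad j\in S. \tag{7}
$$

With $A_0$ the identity, this vector satisfies

$$
y^TA_ly=\omega^TM_l^S(\lambda)\,\omega+\sum_{j\in I}\alpha_{lj}y_j^2,\qquad U^Ty=-M^S(\lambda)\,\omega+\sum_{j\in I}u_jy_j.
$$

Substituting the approximations gives a polynomial map $\Psi$ of degree $O(L)$ that differs from $(\|y\|^2,\Phi(y))$ by at most $\kappa$ on the piece.

For each piece we use (F3) to decide whether it contains a point with

$$
G_i(\Psi)\le\varepsilon/2\qquad\text{for all }i. \tag{8}
$$

There are at most $d+p+h_0=p^{O(1)}$ variables, so one test takes time $L^{p^{O(1)}}$. By (6) there are $n^{b+\delta}L^{O(1)}$ pieces.

Suppose that (5) has a solution $y^*$, and take $y,\lambda,\omega$ from Lemma 3.1. The point $\lambda$ is admissible, so every internal node has a child whose simplex contains it. Following such children to a leaf, we find a piece containing $(\lambda,\omega,y_I)$, and (7) recovers $y$. The monotonicity of $G_i$ and the choice of $\kappa$ give (8). Therefore, if all tests fail, (5) has no solution.

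Conversely, suppose that a point of a piece satisfies (8). The last inequality gives $\|y\|\le2$. Hence the vector (7) violates the unperturbed system (5) by at most $3\varepsilon/4$. The denominators in (7) are at least $\eta$. So an approximation of the point to accuracy $2^{-O(L)}$, which (F3) provides, determines $y$ well enough to keep every violation below $\varepsilon$. This final evaluation is done once and takes time $nL^{O(1)}$. □

**Corollary 3.1.** *For every fixed $\delta>0$, problem (1), with a fixed number of additional linear constraints and a known bound on the norm of an optimal solution, can be solved in time $n^{1+\delta}L^{O(1)}$. For fixed $m\ge2$, a separable problem with $m$ quadratic constraints, one of which is $\|y\|\le R$, can be solved in time $n^{\lfloor m/2\rfloor+\delta}L^{O(1)}$.*

**Proof.** Use the linear terms as the columns of $U$. In the first case $d=3$, and in the second $d=m$. In both cases $p$ is fixed, and the exponent of $L$ may depend on it. □

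## 4. The case $d\ge4$: a matching lower bound

For $d\le3$ the exponent one is forced by the size of the input. For larger $d$ we use the $k$-orthogonal vectors problem. Its input consists of $k$ lists $x_{i1},\dots,x_{iN}$, $i=1,\dots,k$, of vectors in $\{0,1\}^D$. The question is whether one can choose a vector from each list so that their componentwise product is zero.

SETH implies that, for every $k\ge2$ and $\delta>0$, there is a constant $C$ such that this problem cannot be decided in time $O(N^{k-\delta})$ when $D=\lceil C\log N\rceil$ [19,21].

**Theorem 4.1.** *Assume SETH, and fix $d\ge4$ and $\delta>0$. No algorithm solves all instances of (3) with $p=O((\log\log n)^2)$ and $L=O(\log n)$ in time $O(n^{\lfloor d/2\rfloor-\delta})$.*

**Proof.** We may assume $\delta<1$. Put $k=\lfloor d/2\rfloor$, and take an instance of $k$-orthogonal vectors with $D=O(\log N)$ and $N$ large.

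*Compressing the vectors.* We use the Chinese remainder encoding of Williams [22]. Let $\ell=\lceil(\log\log N)^2\rceil$. After padding with zeros, split the coordinates into $\ell$ groups of $g=\lceil D/\ell\rceil$. Let $P_1,\dots,P_g$ be the first $g$ primes greater than $\ell$, and let $M$ be their product. Then $\log M=O(g\log\log N)$, so $M=N^{o(1)}$.

For a vector $x$, let $X_t(x)\in\{0,\dots,M-1\}$ be the integer that is congruent modulo each $P_s$ to the $s$-th entry in group $t$. For a choice $j_1,\dots,j_k$, consider

$$
\sum_{t=1}^{\ell}\prod_{i=1}^kX_t(x_{ij_i}). \tag{9}
$$

Modulo $P_s$, this integer counts the groups in whose $s$-th position all chosen vectors have a one. The count is at most $\ell<P_s$. Hence the choice is orthogonal if and only if $M$ divides (9).

*The quadratic system.* For each multiple $Z$ of $M$ in $[0,\ell M^k]$ we build one instance with zero objective. Its variables are $y_{ij}$, $w_i$ and $s_{it}$, for $i\le k$, $j\le N$ and $t\le\ell$. Put $a_j=1+j/N$, and let $v_{it}$ denote the linear form $\sum_jX_t(x_{ij})y_{ij}/M$. The constraints are

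$$
\sum_{i,j}y_{ij}^2\le k, \tag{10}
$$

$$
1\le w_i\le2,\qquad w_i\le\sum_ja_jy_{ij}^2,\qquad \sum_ja_j^2y_{ij}^2\le w_i^2,\qquad \sum_jy_{ij}\ge0, \tag{11}
$$

$$
s_{1t}=v_{1t},\qquad s_{it}=s_{i-1,t}\,v_{it}\quad(i\ge2),\qquad \sum_ts_{kt}=Z/M^k. \tag{12}
$$

Take $R=k(5+\ell)$ and $L=O(\log N)$ large enough that $\varepsilon\le N^{-5}$.

This is an instance of (3) with $n=\Theta(N)$. The diagonal forms are the $2k\le d$ sums of squares in (11). The linear forms are $w_i$, $s_{it}$, $v_{it}$ and $\sum_jy_{ij}$. The left side of (10) is the squared norm of the whole vector minus a quadratic function of the $w_i$ and $s_{it}$. Each equation counts as two inequalities, so $p=O(\ell)$.

If a choice makes (9) equal to $Z$, the system is feasible. Take $y_{ij_i}=1$, all other $y_{ij}=0$ and $w_i=a_{j_i}$, and define $s_{it}$ by (12).

Conversely, suppose that all constraints hold within $\varepsilon$. Put

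$$
m_i=\sum_jy_{ij}^2,\qquad V_i=\sum_j(a_j-w_i)^2y_{ij}^2.
$$

Expanding the square and using (11), we get

$$
0\le V_i/w_i^2\le m_i-1+O(\varepsilon).
$$

By (10), $\sum_i(m_i-1)\le\varepsilon$. Therefore $m_i=1+O(\varepsilon)$ and $V_i=O(\varepsilon)$ for every $i$.

Let $a_{j_i}$ be nearest to $w_i$. Every other $a_j$ is at distance at least $1/(2N)$ from $w_i$. Hence

$$
\sum_{j\ne j_i}y_{ij}^2=O(N^2\varepsilon),\qquad \sum_{j\ne j_i}|y_{ij}|=O(1/N).
$$

The last inequality in (11) fixes the sign of the remaining coordinate, so $y_{ij_i}=1+O(1/N)$. It follows that $v_{it}=X_t(x_{ij_i})/M+O(1/N)$.

By (12), the integer (9) differs from $Z$ by $O(\ell M^k/N)$, which is less than one. So it equals $Z$, and the choice is orthogonal.

Thus an orthogonal choice exists if and only if the solver returns a point for some $Z$. There are $N^{o(1)}$ values of $Z$, and each instance is built in time $N^{1+o(1)}$. A solver with the stated running time would decide $k$-orthogonal vectors in time $N^{k-\delta+o(1)}$ for every constant $C$, contrary to SETH. □

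Theorem 4.1 lets the number of constraints grow slowly with $n$. We do not prove that the exponent $\lfloor m/2\rfloor$ in Corollary 3.1 is optimal when the total number $m\ge4$ of constraints is fixed.
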